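\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\K}{\mathsf K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Capacity is a sharp threshold for quantum channels with light signalling tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recent strong converse theorems for general memoryless quantum channels
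assume finite dimension. We replace this assumption by a single-letter
condition that makes sense on any separable Hilbert space. It concerns the
signalling tail $\tau(t)$: the squared error with which the projection onto
the Stinespring image is approximated by operators that signal at most $t$
bits from the environment to the receiver. For unassisted codes without input
constraints, we prove that the quantum, private and classical capacities, when
finite, obey the strong converse if $\tau(t)=o(1/t)$, and the exponential
strong converse if $\tau$ decays exponentially. In the second case the R\'enyi
quantum and classical capacities are continuous at order one. Neither decay
rate can be relaxed. The respective condition holds whenever
entanglement-assisted communication has a finite strong converse rate or a
finite exponential one. Both hold for every Gaussian interaction with a
finite-mode environment in any state of finite energy. Finite R\'enyi
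capacities alone are not enough: we give a channel whose R\'enyi quantum
capacities are bounded and jump at order one.
\end{abstract}


\maketitle

\begingroup
\footnotesize
\textbf{Use of artificial intelligence:}
The results and the text of this manuscript were produced by an AI model.
\par
\endgroup

\section{Introduction}
\label{sec:introduction}

Shannon proved that decoding errors can be made to vanish at every rate below
the capacity of a classical channel~\cite{shannon}. Above capacity the
probability of correct decoding tends to zero~\cite{wolfowitz}, and it does so
exponentially fast~\cite{arimoto}. These converses were first proved for
finite alphabets, but they do not depend on the alphabet being finite. A
strong converse is a law of large numbers for the information
density~\cite{verduhan}, and what it needs is that a single channel use rarely
makes a large contribution. For sums of independent, identically distributed
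variables, the weak law corresponds to tails of order $o(1/t)$~\cite{feller},
and exponential bounds correspond to exponential tails. Accordingly, a
classical channel on any alphabet has an exponential strong converse once one
of its R\'enyi capacities of order above one is finite~\cite{nakiboglu}.

A quantum channel $\cN:A\to B$ has a classical capacity
$C$~\cite{holevo,schumacher}, a private capacity $P$~\cite{devetak,cai} and a
quantum capacity $Q$~\cite{lloyd,shor,devetak}. Writing $\K$ for any of the
three and $E$ for the environment, they are given by
$\K(\cN)=\sup_n\frac1n\K^{(1)}(\cN^{\otimes n})$, where
\begin{equation}
 C^{(1)}=\sup I(X\!:\!B),\qquad
 P^{(1)}=\sup\bigl[I(X\!:\!B)-I(X\!:\!E)\bigr],\qquad
 Q^{(1)}=\sup\bigl[-H(R|B)\bigr].
 \label{eq:capacities}
\end{equation}
The first two suprema run over finite input ensembles, and the third over pure
inputs with a finite-dimensional reference $R$. Optimal inputs may be
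entangled across all channel uses, so there is no sum of independent terms to
which a law of large numbers could be applied.

For a long time strong converses were therefore known only for special
classes, such as classical-quantum~\cite{ogawa,winter99},
entanglement-breaking and Hadamard~\cite{wwy}, and dephasing
channels~\cite{tww}. Kondra et al.\ recently added degradable and
antidegradable channels~\cite{kondra}. Cheng and Tomamichel~\cite{ct} then
settled the question for $Q$ and $C$ and all finite-dimensional channels. They
showed that the regularized R\'enyi capacities are continuous at order one and
determine the exact strong-converse exponents. Concurrently, Beigi and
Tomamichel~\cite{bt} proved exponential strong converses for $Q$, $C$ and $P$
with a quantum blowing-up lemma, and Ref.~\cite{cht} found the exact private
exponent. In infinite dimension, the results we know of concern particular
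bosonic channels: dephasing~\cite{lamiwilde}, pure loss~\cite{wildeloss}, and
classical communication over Gaussian channels under a photon-number
cutoff~\cite{bardhan,adesso}.

The bounds of Refs.~\cite{ct,bt} deteriorate with the dimension and do not
survive the limit of larger and larger truncations. Nor does the classical
criterion carry over. We exhibit a channel with bounded R\'enyi quantum
capacities of all orders that violates the strong converse
(Proposition~\ref{prop:jump}).

We identify a single-letter function, the signalling tail, which does play the
role of the classical tail. If it is $o(1/t)$, all three capacities obey the
strong converse. If it decays exponentially, they obey the exponential strong
converse (Theorem~\ref{thm:main}), and the continuity and exponent theorems of
Ref.~\cite{ct} hold in full (Theorem~\ref{thm:renyi}). Finite-dimensional
channels have a tail that vanishes for large $t$. Theorem~\ref{thm:classes}
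verifies the conditions for all channels with a finite entanglement-assisted
strong converse rate of the corresponding kind, and for Gaussian interactions
with environments that need not be Gaussian but have a finite photon-number
moment. No weaker decay condition on the tail implies either conclusion
(Theorem~\ref{thm:sharp}). All our codes are unassisted and free of input
constraints.

The proof is closest to that of Ref.~\cite{bt}. From there we take the idea of
turning a poor code into a good input by applying the decoding test and then
the Stinespring projection. Our new ingredient is to dominate the test by a
weight whose logarithm each local Stinespring projection changes only a
little. The weight comes from the iteration of Rubio de Francia~\cite{rubio};
smoothing a test in order to prove a converse goes back to
Refs.~\cite{agk,lvv,bdr}. The logarithm of the weight is an ordinary
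self-adjoint operator, so the problem becomes one of concentration. For tails
$o(1/t)$ we solve it with an operator form of the Efron--Stein
inequality~\cite{efronstein}. For exponential tails we combine the conjugation
of Combes and Thomas~\cite{combesthomas} with the polynomial method of
Refs.~\cite{kondra,bt}.

Section~\ref{sec:results} states the results and sketches the argument.
Section~\ref{sec:concentration} proves the concentration estimate, and
Section~\ref{sec:converse} turns it into strong converses.
Section~\ref{sec:tails} bounds the tail for the classes above, and
Section~\ref{sec:examples} contains the counterexamples. The appendix treats
truncations and exponents.

\section{Proof Outline and Main Results}
\label{sec:results}

\subsection{Codes and capacities}

Hilbert spaces are separable, logarithms are binary, and identity factors are
suppressed. We write $\{W>\theta\}$ for a spectral projection of $W$,
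$\omega_B$ for a marginal of a vector $\omega$, and $\cS^\dagger$ for the
unital adjoint of a channel $\cS$. A test is an operator $0\le T\le I$. Fix a
Stinespring isometry $U:A\to B\otimes E$ of $\cN$.

A code of size $M$ for $\cN^{\otimes n}$ has a figure of merit $F$ that
depends on the task.
\begin{itemize}
\item For $Q$, the code is a state on $RA^n$ with $\dim R=M$ and a decoding
channel. Here $F$ is the probability that the decoded state passes the
projection $\Phi$ onto the maximally entangled state of rank $M$.
\item For $C$, it consists of input states $\rho^1,\dots,\rho^M$ and a POVM
$\{D_m\}$ on $B^n$, and $F$ is the average success probability.
\item For $P$, it consists of the same data and a state $\varrho$ on $E^n$.
As in Ref.~\cite{wtb}, $F$ is the squared fidelity between the state of the
uniform message, the decoded message and $E^n$, and the ideal state
$\frac1M\sum_m\ket{mm}\!\bra{mm}\otimes\varrho$.
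\end{itemize}
Let $F^\star_\K(n,r)$ be the supremum of $F$ over codes with $M\ge2^{nr}$. The
finite-dimensional coding theorems imply $F^\star_\K(n,r)\to1$ for
$r<\K(\cN)$ in any dimension; see Appendix~\ref{app:exponents}.

\subsection{The signalling tail}

We say that a bounded operator $Z$ on $BE$ \emph{signals at most $t$ bits} if
there is a channel $\cS$ on $B$ such that
\begin{equation}
 Z\,(T\otimes I_E)\,Z^\dagger\le2^t\,\cS^\dagger(T)\otimes I_E
 \label{eq:signalling}
\end{equation}
for every system $R$ and every bounded $T\ge0$ on $RB$. Thus applying
$Z^\dagger$ and discarding $E$ is dominated by $2^t$ times an operation that
ignores $E$. For a projection $\Pi$ on $BE$ and $t\ge0$, put
\begin{equation}
 \tau_\Pi(t):=\inf\bigl\{\norm{\Pi-Z}^2:
       Z\text{ signals at most $t$ bits}\bigr\},
 \qquad \tau_\cN:=\tau_{UU^\dagger}.
 \label{eq:tail}
\end{equation}
We call the nonincreasing function $\tau_\cN$ the \emph{signalling tail} of
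$\cN$. It does not depend on the dilation, because multiplying $Z$ on either
side by a contraction between environments preserves
Eq.~\eqref{eq:signalling}.

\subsection{Strong converses and continuity of the R\'enyi capacities}

\begin{theorem}[Strong converses in arbitrary dimension]
\label{thm:main}
Let $\cN$ be a channel between separable Hilbert spaces, and let
$\K\in\{Q,P,C\}$ satisfy $\K(\cN)<\infty$. Let $r=\K(\cN)+\Delta$ with
$\Delta>0$.
\begin{enumerate}
\item[(a)] If $\tau_\cN(t)=o(1/t)$ as $t\to\infty$, then
$F^\star_\K(n,r)\to0$ as $n\to\infty$.
\item[(b)] If $\tau_\cN(t)\le\kappa2^{-\gamma t}$ for some $\kappa,\gamma>0$
and all $t$, then there is $c>0$, depending only on $\kappa$ and $\gamma$,
such that
\begin{equation}
 F^\star_\K(n,r)\le2^{12}\,(r/\Delta)^2\,2^{-cn\min\{\Delta,\Delta^2\}}
 \qquad(n\ge1).
 \label{eq:main}
\end{equation}
\end{enumerate}
\end{theorem}

For a finite-dimensional channel and $\alpha>1$, let $Q_\alpha$ and $C_\alpha$
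be the R\'enyi capacities of Ref.~\cite{ct}. They are the regularizations of
$\sup\inf_\sigma\widetilde D_\alpha(\omega_{RB}\|I_R\otimes\sigma_B)$ and
$\sup\inf_\sigma\widetilde D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma_B)$,
where $\widetilde D_\alpha$ is the sandwiched divergence and the suprema are
those of Eq.~\eqref{eq:capacities}. For a general channel we set
$\K_\alpha(\cN):=\sup_j\K_\alpha(\cN_j)\in[0,\infty]$, with the
finite-dimensional truncations $\cN_j$ of Appendix~\ref{app:exponents}.

\begin{theorem}[Exponents and continuity]
\label{thm:renyi}
Let $\K\in\{Q,C\}$. For every channel $\cN$ between separable Hilbert spaces
and every $r\ge0$,
\begin{equation}
 E_\K(r):=\lim_{n\to\infty}-\frac1n\log F^\star_\K(n,r)
 =\max\Bigl\{0,\ \sup_{\alpha>1}\frac{\alpha-1}\alpha
       \bigl[r-\K_\alpha(\cN)\bigr]\Bigr\}.
 \label{eq:exponent}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:main}(b), this exponent is positive
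for $r>\K(\cN)$, and
\begin{equation}
 0\le\K_\alpha(\cN)-\K(\cN)\le\frac2c\,\frac{\alpha-1}\alpha
 \qquad\text{whenever}\quad 0<\frac{\alpha-1}\alpha\le\frac c2.
 \label{eq:continuity}
\end{equation}
\end{theorem}

\noindent Equation~\eqref{eq:exponent} follows from the finite-dimensional
formula of Ref.~\cite{ct} by a limiting argument. The substance of the theorem
lies in its second half, which rests on Theorem~\ref{thm:main}.

\subsection{Channels with light tails}

A channel is \emph{Gaussian dilatable}~\cite{sabapathy} if it couples finitely
many input modes to finitely many environment modes by a Gaussian unitary and
then discards some of the modes. The initial state $\chi$ of the environment
is arbitrary. Let $\hat N$ be its total photon number.

\begin{theorem}[Sufficient conditions]
\label{thm:classes}
\leavevmode
\begin{enumerate}
\item[(i)] $\tau_\cN(t)=0$ for $t\ge2\log\min\{\dim A,\dim B\}$.
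\item[(ii)] Fix any finite $r>0$, and let $s_n$ be the best success
probability for sending one of $\lceil2^{nr}\rceil$ messages through
$\cN^{\otimes n}$ with unlimited shared entanglement. If $s_n\to0$, then
$\tau_\cN(t)=o(1/t)$. If $s_n$ decays exponentially, so does $\tau_\cN$.
\item[(iii)] Let $\cN$ be Gaussian dilatable. If
$\Tr[\chi\log(1+\hat N)]<\infty$, then $\tau_\cN(t)=o(1/t)$. If
$\Tr[\chi\hat N^\mu]<\infty$ for some $\mu>0$, then $\tau_\cN$ decays
exponentially.
\end{enumerate}
\end{theorem}

By part~(i), Theorem~\ref{thm:renyi} contains Theorems~4 and~5 of
Ref.~\cite{ct}. By part~(ii), an entanglement-assisted strong converse at any
finite rate, however large, forces the three unassisted strong converses at
the exact capacities. Part~(iii) includes beam splitters and amplifiers with
non-Gaussian noise. Their unconstrained classical capacity is typically
infinite, so there the result concerns $Q$ and $P$.

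\subsection{Optimality of the hypotheses}

\begin{theorem}[Both decay rates are optimal]
\label{thm:sharp}
Let $f:[0,\infty)\to[0,1]$ be nonincreasing and let $\K\in\{Q,P,C\}$. There is
a channel $\cN$ with $\K(\cN)\le2$ and $\tau_\cN(t)\le f(t)$ for $t\ge10$ such
that, for every $r>0$:
\begin{enumerate}
\item[(a)] if $f(t)$ is not $o(1/t)$, then $\limsup_nF^\star_\K(n,r)>0$;
\item[(b)] if $\limsup_t\frac1t\log f(t)=0$, then
$\limsup_n\frac1n\log F^\star_\K(n,r)=0$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Bounded R\'enyi capacities can jump]
\label{prop:jump}
There are a channel $\cN$ and constants $0<q\le q'<\infty$ with $Q(\cN)=0$ and
$q\le Q_\alpha(\cN)\le q'$ for all $\alpha>1$. For this channel,
$\liminf_nF^\star_Q(n,r)\ge1/2$ for every $r<q$.
\end{proposition}

\subsection{One weight for all channel uses}

We sketch the proof of Theorem~\ref{thm:main}. The Stinespring projection of
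$\cN^{\otimes n}$ is $\Pi=\Pi_1\cdots\Pi_n$, where $\Pi_i$ acts as
$UU^\dagger$ on the $i$th use. A code gives a test $T$ that accepts some
vector $\omega$ in the range of $\Pi$ with probability $F$.

We first construct a channel $\cB$ on $B^n$ and the weight
$W=\cB^\dagger(T)\ge T/2$. Since $\cB$ can be absorbed into the decoder, $W$
obeys the same normalization as $T$. Unlike $T$, it is regular: the amplitude
with which $\Pi_i$ moves $\log W$ over a long distance is controlled by the
signalling tail. Next we show that the full product $\Pi$ is unlikely to move
$\log W$ by a distance $\ell$ of order $n$. Finally, we project $\omega$ onto
$\{W>F/4\}$ and then back onto the range of $\Pi$. The result is a valid
channel output on which $W\gtrsim2^{-\ell}F$ with probability close to one. In
effect it is a reliable code with list size about $2^\ell/F$, and Fano's
inequality bounds its rate.

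\section{Concentration for the Stinespring projection}
\label{sec:concentration}

In this section and the next, $B$ and $E$ denote the output and the
environment of the whole block. We consider commuting projections
$\Pi_1,\dots,\Pi_n$ on $BE$ with $\tau_{\Pi_i}\le f$ for all $i$, and we put
$\Pi=\Pi_1\cdots\Pi_n$. For $\cN^{\otimes n}$ we may take $f=\tau_\cN$, since
the other outputs can be included in the system $R$ of
Eq.~\eqref{eq:signalling}.

\begin{proposition}[Concentration]
\label{prop:concentration}
There is a channel $\cB$ on $B$ with $\cB^\dagger(T)\ge T/2$ for all $T\ge0$
on $RB$ and with the following property. For an integer $\ell\ge1$, let
\begin{equation}
 \eta(\ell):=\sup_{R,\ T\ge0,\ \theta>0}
 \norm{\{\cB^\dagger(T)\le\theta\}\;\Pi\;\{\cB^\dagger(T)>2^{\ell-1}\theta\}}.
 \label{eq:eta}
\end{equation}
\begin{enumerate}
\item[(a)] If $f(t)=o(1/t)$, then
$\eta(\ell)\le\sqrt n\,[2+64\log n+\varphi(\ell)]/\ell$, where
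$\varphi(\ell)=o(\sqrt\ell)$ depends only on $f$.
\item[(b)] If $f(t)=\kappa2^{-\gamma t}$, then
$\eta(\ell)\le3\cdot2^{-c_0\min\{\ell,\ell^2/n\}}$, where $c_0>0$ depends only
on $\kappa$ and $\gamma$.
\end{enumerate}
\end{proposition}

\subsection{Construction of the weight}

For each $i$ and each integer $k\ge1$, choose $Z_{i,k}$ with
$\norm{\Pi_i-Z_{i,k}}\le\sqrt{f(k)}+2^{-k}$ that signals at most $k$ bits, and
let $\cS_{i,k}$ be its channel in Eq.~\eqref{eq:signalling}. Define the
channels
\begin{equation}
 \cS=\frac1n\sum_{i=1}^n\sum_{k\ge1}2^{-k}\cS_{i,k},
 \qquad
 \cB=\sum_{j\ge0}2^{-j-1}\cS^j,
\end{equation}
where $\cS^j$ is the $j$-fold composition. Fix $T\ge0$ and put
$W=\cB^\dagger(T)$. Then $W\ge T/2$ and $\cS^\dagger(W)=2W-T\le2W$. Hence
\begin{equation}
 \frac1n\sum_iZ_{i,k}WZ_{i,k}^\dagger\le4^k\,\cS^\dagger(W)\le2\cdot4^k\,W.
 \label{eq:weight}
\end{equation}

Fix also $\theta>0$ and $\ell\ge1$. Let $L$ be $\lceil\log(W/\theta)\rceil$
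clipped to the range $\{0,\dots,\ell\}$, with $L=0$ on the kernel of $W$. For
integers $0\le a<b\le\ell$ we have
\begin{equation}
 \{L\le a\}=\{W\le2^a\theta\},\qquad\{L\ge b\}=\{W>2^{b-1}\theta\},
 \label{eq:levels}
\end{equation}
so the norm in Eq.~\eqref{eq:eta} is $\norm{\{L=0\}\Pi\{L=\ell\}}$. For a
self-adjoint $Y$ and $d\ge1$, put
\begin{equation}
 h_Y(d)=\sup_{b-a\ge d}\norm{\{L\le a\}\,Y\,\{L\ge b\}}.
\end{equation}
Taking adjoints shows that $h_Y$ also bounds the blocks in the reverse order.

\begin{lemma}[Local regularity]
\label{lem:local}
Let $u(k)=\sqrt{f(k)}+3\cdot2^{-k}$ and $\bar\Pi=\frac1n\sum_i\Pi_i$. For
every integer $k\ge0$,
\begin{equation}
 h_{\bar\Pi}(d)\le u(k)\quad\text{if }d\ge4k,
 \qquad
 h_{\Pi_i}(d)\le u(k)\quad\text{if }d\ge4k+\log n.
\end{equation}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial because $u(0)\ge1$. By Eq.~\eqref{eq:levels},
$\{L\ge b\}\le2^{1-b}W/\theta$. Any $Z$ with $ZWZ^\dagger\le\beta W$ therefore
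satisfies
\begin{equation}
 \norm{\{L\le a\}Z\{L\ge b\}}^2
 \le\frac{2^{1-b}\beta}\theta\norm{\{L\le a\}W\{L\le a\}}
 \le2^{1+a-b}\beta.
\end{equation}
By Eq.~\eqref{eq:weight}, this applies to $Z_{i,k}$ with $\beta=2n4^k$. By
convexity of the squared norm, it also applies to $\frac1n\sum_iZ_{i,k}$ with
$\beta=2\cdot4^k$. In both cases the block has norm at most $2^{1-k}$ in the
stated range of $d$. Adding the approximation error $\sqrt{f(k)}+2^{-k}$
proves the claim.
\end{proof}

\subsection{Tails of order \texorpdfstring{$o(1/t)$}{o(1/t)}}

\begin{lemma}[Commutator estimate]
\label{lem:commutator}
Every self-adjoint contraction $Y$ satisfies
\begin{equation}
 \norm{[L,Y]}\le2+16\sum_{j\ge0:\,2^j<\ell}2^j\,h_Y(2^j).
\end{equation}
\end{lemma}

\begin{proof}
The $(a,b)$ block of $[L,Y]$ is $(a-b)\{L=a\}Y\{L=b\}$. The two diagonals with
$|a-b|=1$ contribute at most $2$. To a pair with $|a-b|\ge2$, assign the
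largest $j$ for which the dyadic intervals $I\ni a$ and $J\ni b$ of length
$2^j$ are neither equal nor adjacent. Their parent intervals are equal or
adjacent, so $J$ is $I$ shifted by $\pm2\cdot2^j$ or $\pm3\cdot2^j$. The pairs
assigned to $j$ form a union of such squares $I\times J$, and there are none
unless $2^j<\ell$.

In each square, $|a-b|>2^j$, so $Y_{IJ}=\{L\in I\}Y\{L\in J\}$ has norm at
most $h_Y(2^j)$. There is also a number $x$ with $|a-x|\le2\cdot2^j$ on
$I\cup J$. Hence
$\norm{[L,Y_{IJ}]}=\norm{[L-x,Y_{IJ}]}\le4\cdot2^jh_Y(2^j)$. Squares with the
same $j$ and the same shift occupy disjoint rows and disjoint columns, so
their sum obeys the same bound. Summing over the four shifts and over $j$
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concentration}(a)]
Apply Lemma~\ref{lem:commutator} to $\Pi_i$. The terms with $2^j<2\log n$
contribute at most $64\log n$. For the others, Lemma~\ref{lem:local} gives
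$h_{\Pi_i}(2^j)\le u(\lfloor2^{j-3}\rfloor)$. Thus
\begin{equation}
 \norm{[L,\Pi_i]}\le2+64\log n+\varphi(\ell),
 \qquad
 \varphi(\ell):=16\sum_{2^j<\ell}2^j\,u(\lfloor2^{j-3}\rfloor).
 \label{eq:local-commutator}
\end{equation}
The $j$th summand is $o(2^{j/2})$, so $\varphi(\ell)=o(\sqrt\ell)$.

Since the projections commute, $I-\Pi\le\sum_i(I-\Pi_i)$. Moreover
$(I-\Pi_i)L\Pi=[L,\Pi_i]\Pi$. This gives the Efron--Stein type bound
\begin{equation}
 \norm{[L,\Pi]}^2=\norm{\Pi L(I-\Pi)L\Pi}
 \le\sum_i\norm{(I-\Pi_i)L\Pi}^2\le\sum_i\norm{[L,\Pi_i]}^2.
 \label{eq:efron-stein}
\end{equation}
The $(0,\ell)$ block of $[L,\Pi]$ is $-\ell\,\{L=0\}\Pi\{L=\ell\}$, so
Eqs.~\eqref{eq:local-commutator} and~\eqref{eq:efron-stein} prove the claim.
\end{proof}

\subsection{Exponential tails}

As in Ref.~\cite{bt}, we approximate $\Pi$ by a function of
$\sum_i(I-\Pi_i)$. We use an entire function modelled on the polynomials of
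Refs.~\cite{kls,bcwz}.

\begin{lemma}[Approximate indicator]
\label{lem:entire}
For an integer $w\ge1$, let
\begin{equation}
 g(y)=\prod_{j=1}^w\Bigl(1-\frac yj\Bigr)
      \prod_{j>w}\Bigl(1-\frac{wy}{j^2}\Bigr).
\end{equation}
Then $g(0)=1$ and $|g(y)|\le2^{-w}$ for all integers $y\ge1$. Every bounded
operator $Y$, self-adjoint or not, satisfies
$\norm{g(Y)}\le2^{5\sqrt{w\norm Y}}$.
\end{lemma}

\begin{proof}
The function vanishes at $1,\dots,w$. For $y>w\ge j$ we have
$|1-y/j|\le(j/w)|1-wy/j^2|$. Euler's product for the sine and the bound
$w!/w^w\le2^{1-w}$ give
\begin{equation}
 |g(y)|\le\frac{w!}{w^w}\,\frac{|\sin(\pi\sqrt{wy})|}{\pi\sqrt{wy}}\le2^{-w}.
\end{equation}
Since $1/j\le w/j^2$ for $j\le w$, the product for the hyperbolic sine gives
$\norm{g(Y)}\le\prod_{j\ge1}(1+w\norm Y/j^2)\le e^{\pi\sqrt{w\norm Y}}$.
Finally, $e^\pi<2^5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:concentration}(b)]
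Put $z=\frac18\min\{\gamma/2,1\}$, so that
$u(k)\le(\sqrt\kappa+3)2^{-8zk}$. Conjugation by $2^{zL}$ multiplies the
$d$th block diagonal of $\bar\Pi$ by $2^{zd}$. For $d\ne0$ that diagonal has
norm at most $h_{\bar\Pi}(|d|)$. By Lemma~\ref{lem:local}, the operator
$H=\sum_i(I-\Pi_i)=n(I-\bar\Pi)$ therefore satisfies
\begin{equation}
 \norm{2^{-zL}H2^{zL}}\le n\nu,
 \qquad
 \nu:=2+2\sum_{d\ge1}2^{zd}\,u(\lfloor d/4\rfloor)<\infty.
\end{equation}
The spectrum of $H$ consists of nonnegative integers and $\Pi$ projects onto
its kernel, so $\norm{g(H)-\Pi}\le2^{-w}$. Also
\begin{equation}
 \{L=0\}\,g(H)\,\{L=\ell\}
 =2^{-z\ell}\,\{L=0\}\,g(2^{-zL}H2^{zL})\,\{L=\ell\}.
\end{equation}
Lemma~\ref{lem:entire} now gives $\eta(\ell)\le2^{-w}+2^{-z\ell+5\sqrt{wn\nu}}$.
Taking $w=\lfloor z^2\ell^2/(100\nu n)\rfloor$ yields
\begin{equation}
 \eta(\ell)\le2^{1-z^2\ell^2/(100\nu n)}+2^{-z\ell/2}.
\end{equation}
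This bound also holds when $w=0$, because $\eta(\ell)\le1$.
\end{proof}

\section{From concentration to strong converses}
\label{sec:converse}

Let $\cM$ be a channel whose Stinespring projection is the product $\Pi$ of
Section~\ref{sec:concentration}. An \emph{output vector} is a unit vector on
$RBE$ that is fixed by $\Pi$. Every output vector arises from a pure input.

\subsection{Blowing up a test}

\begin{lemma}[Blowing up]
\label{lem:blowup}
Let $T$ be a test on $RB$ and $\omega$ an output vector with
$\bra\omega T\ket\omega\ge F>0$. For every integer $\ell\ge1$ there are a
projection $\Theta$ on $RB$ and an output vector $\psi$ with
\begin{equation}
 \Theta\le\frac{2^{\ell+1}}F\,\cB^\dagger(T),
 \qquad
 \norm{(I-\Theta)\psi}^2\le\frac{4\eta(\ell)^2}F.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\cB^\dagger(T)$, $G=\{W>F/4\}$ and $\Theta=\{W>2^{-\ell-1}F\}$. The
first inequality is immediate. From $T/2\le W\le I$ we get
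$\norm{G\omega}^2\ge F/4$. Put $\psi=\Pi G\omega/\norm{\Pi G\omega}$. Since
$\norm{\Pi G\omega}\ge\bra\omega G\ket\omega=\norm{G\omega}^2$,
Eq.~\eqref{eq:eta} gives
$\norm{(I-\Theta)\psi}\le\eta(\ell)/\norm{G\omega}$.
\end{proof}

\subsection{A finite-block bound}

We only need conditional entropies whose first system is finite dimensional.
They are defined by
$H(R|B)_\rho=\log\dim R-D(\rho_{RB}\|\pi_R\otimes\rho_B)$, where $\pi_R$ is
maximally mixed. Data processing under a test $\Lambda$ gives Fano's
inequality: if $\Tr[\rho\Lambda]\ge1-\eps$ and
$\Tr_R\Lambda\le\beta\dim R$, then
\begin{equation}
 \log\dim R-H(R|B)_\rho\ge(1-\eps)\log(1/\beta)-1.
 \label{eq:fano}
\end{equation}

\begin{fact}[Continuity of the conditional entropy]
\label{fact:afw}
If $\dim R<\infty$ and $\frac12\norm{\rho_{RB}-\sigma_{RB}}_1\le\eps\le1$,
then
\begin{equation}
 |H(R|B)_\rho-H(R|B)_\sigma|
 \le2\eps\log\dim R+(1+\eps)\,h_2\!\left(\tfrac\eps{1+\eps}\right),
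\end{equation}
where $h_2$ is the binary entropy. This is Ref.~\cite[Lemma~2]{winter16}. It
extends to separable $B$ by truncation, since the relative entropy is monotone
and lower semicontinuous.
\end{fact}

\begin{proposition}[Finite-block converse]
\label{prop:block}
Let $\K\in\{Q,P,C\}$, $0<\eps\le1/4$, and let $\ell\ge1$ be an integer. If a
code of size $M$ for $\cM$ has figure of merit $F>0$ and
$F\ge8\eta(\ell)^2/\eps^2$, then
\begin{equation}
 (1-3\eps)\log M\le\K^{(1)}(\cM)+2\ell+2\log\frac1{\eps F}+5.
 \label{eq:block}
\end{equation}
\end{proposition}

\begin{proof}
Put $\lambda=2^{\ell+1}/F$. In the first two cases $F$ is linear in the input
states, so we may assume that they are pure and that the figure of merit is at
least $F$.

\emph{Entanglement generation.} Let $T$ be the projection $\Phi$ pulled back
through the decoder. Then $\Tr_RT=I/M$, and hence
$\Tr_R\cB^\dagger(T)=I/M$. Lemma~\ref{lem:blowup} gives an output vector
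$\psi$ that passes $\Theta$ with probability at least $1-\eps$, where
$\Tr_R\Theta\le\lambda/M$. Equation~\eqref{eq:fano} with $\beta=\lambda/M^2$
yields
\begin{equation}
 Q^{(1)}(\cM)\ge-H(R|B)_\psi\ge(1-2\eps)\log M-\log\lambda-1.
\end{equation}

\emph{Classical communication.} At least $FM/2$ messages are decoded correctly
with probability at least $F/2$. For each of them, apply
Lemma~\ref{lem:blowup} to $D_m$ with $F/2$ in place of $F$. We obtain output
vectors $\psi_m$ that pass $\Theta_m\le2\lambda\,\cB^\dagger(D_m)$ with
probability at least $1-\eps$. The channel $\cB$ does not depend on $m$, so
$\sum_m\Theta_m\le2\lambda$. Take the uniform ensemble of the $\psi_m$ and the
test $\sum_m\ket m\!\bra m\otimes\Theta_m$. Equation~\eqref{eq:fano} with
$\beta=4\lambda/(FM)$ yields
\begin{equation}
 C^{(1)}(\cM)\ge(1-\eps)\log M-\log(4\lambda/F)-1.
\end{equation}

\emph{Private communication.} We use a privacy test, as in
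Refs.~\cite{wtb,bt}. Purify each input on a system $R'$, call the resulting
output vectors $\omega_m$, and put
$\omega=M^{-1/2}\sum_m\ket m_X\otimes\omega_m$. Let $\zeta$ purify $\varrho$
on a system $E'$. Uhlmann's theorem gives contractions $V_m:R'B\to E'$ with
\begin{equation}
 \sqrt F=\frac1M\sum_m\bra\zeta V_m\sqrt{D_m}\ket{\omega_m}
 =\bra\zeta Y\ket\omega,
 \qquad
 Y:=\frac1{\sqrt M}\sum_m\bra m_X\otimes V_m\sqrt{D_m}.
\end{equation}
Since $YY^\dagger\le I$, the operator $T=Y^\dagger Y$ is a test on $XR'B$. It
satisfies $\bra\omega T\ket\omega\ge F$ and $\bra mT\ket m\le D_m/M$. Put
$D'_m=\cB^\dagger(D_m)$, which is again a POVM. Lemma~\ref{lem:blowup} gives
$\Theta$ and $\psi$ with
\begin{equation}
 \bra m\Theta\ket m\le\frac\lambda M\,D'_m,
 \qquad\norm{(I-\Theta)\psi}\le\eps.
 \label{eq:private-test}
\end{equation}
Measuring $X$ in $\psi$ produces an admissible finite ensemble. All entropies
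below are evaluated after this measurement.

The pinching inequality and Eq.~\eqref{eq:private-test} give
$\Theta\le\lambda D'$, where $D'=\sum_m\ket m\!\bra m\otimes D'_m$. The
projection $\Lambda=\{D'\ge\eps^2/\lambda\}$ is diagonal in $X$ and satisfies
$\Tr_X\Lambda\le\lambda/\eps^2$ and $\norm{(I-\Lambda)\Theta}\le\eps$. Hence
$\norm{(I-\Lambda)\psi}^2\le4\eps^2\le\eps$, and Eq.~\eqref{eq:fano} gives
\begin{equation}
 H(X|B)_\psi\le\eps\log M+\log(\lambda/\eps^2)+1.
 \label{eq:private-bob}
\end{equation}
For every $O\ge0$ on $E$, Eq.~\eqref{eq:private-test} also gives
\begin{equation}
 \norm{O^{1/2}\bra m\Theta\psi}^2=\norm{\bra m\Theta\,O^{1/2}\psi}^2
 \le\frac\lambda M\Tr[O\psi_E].
\end{equation}
Let $\xi=\Theta\psi/\norm{\Theta\psi}$. Its measured $XE$ marginal is thus at
most $\frac{\lambda}{M(1-\eps^2)}I_X\otimes\psi_E$, so
$H(X|E)_\xi\ge\log(M/\lambda)-1$. The trace distance between $\xi$ and $\psi$
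is at most $\eps\le1/4$, and Fact~\ref{fact:afw} gives
\begin{equation}
 H(X|E)_\psi\ge(1-2\eps)\log M-\log\lambda-2.
 \label{eq:private-eve}
\end{equation}
Subtracting Eq.~\eqref{eq:private-bob} from Eq.~\eqref{eq:private-eve} yields
$P^{(1)}(\cM)\ge(1-3\eps)\log M-2\log(\lambda/\eps)-3$.

Each of the three bounds implies Eq.~\eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Proposition~\ref{prop:block} to $\cM=\cN^{\otimes n}$ with
$\eps=\Delta/(6r)$ and $\ell=\lceil n\Delta/8\rceil$. If $M\ge2^{nr}$, then
$(1-3\eps)\log M-\K^{(1)}(\cN^{\otimes n})\ge n\Delta/2$. Either the
hypothesis on $F$ fails or Eq.~\eqref{eq:block} holds, so
\begin{equation}
 F^\star_\K(n,r)\le
 \max\Bigl\{\frac{8\eta(\ell)^2}{\eps^2},\ \frac{16}\eps\,2^{-n\Delta/8}\Bigr\}.
\end{equation}
In case~(a), Proposition~\ref{prop:concentration}(a) gives $\eta(\ell)\to0$,
because $\ell$ is proportional to $n$. In case~(b),
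Proposition~\ref{prop:concentration}(b) gives Eq.~\eqref{eq:main} with
$c=\min\{c_0/32,1/8\}$.
\end{proof}

\section{Bounds on the signalling tail}
\label{sec:tails}

This section proves Theorem~\ref{thm:classes}. The systems $B$ and $E$ again
refer to a single use.

\subsection{Comparison with a constant channel}

Define the \emph{information tail}
\begin{equation}
 \iota_\cN(t):=\sup_{\phi}\inf_{\sigma_B}
 \Tr\bigl[(\omega_{RB}-2^t\,\omega_R\otimes\sigma_B)_+\bigr],
 \qquad\omega_{RB}=\cN(\phi_{RA}),
\end{equation}
where $\phi$ runs over pure inputs with finite-dimensional $R$.

\begin{lemma}[Information tail]
\label{lem:information}
For all $t\ge0$,
$\tau_\cN(t)\le\sup_j\iota_{\cN_j}(t)\le\iota_\cN(t)$.
\end{lemma}

\begin{proof}
The second inequality is data processing. For the first, fix
$\delta>\sup_j\iota_{\cN_j}(t)$, and let $J$ be the unnormalized Choi operator
of $\cN_j$. Consider the convex set of pairs $(\sigma,Y)$ such that $\sigma$
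is a state, $Y\ge0$, and $J\le2^tI_R\otimes\sigma+Y$. For a state $\rho>0$ on
$R$ and any $\sigma$, the choice
\begin{equation}
 Y=\rho^{-1/2}\bigl(\rho^{1/2}J\rho^{1/2}-2^t\rho\otimes\sigma\bigr)_+\rho^{-1/2}
\end{equation}
is admissible. Hence $\inf_{(\sigma,Y)}\Tr[\rho Y_R]\le\iota_{\cN_j}(t)$. The
same holds for singular $\rho$, which is dominated by a full-rank state up to
a factor arbitrarily close to one. By the minimax theorem~\cite{sion}, there
is an admissible pair $(\sigma_j,Y)$ with $\norm{Y_R}\le\delta$.

Let $U_j$ be $U$ compressed to $A_j\to B_j\otimes E$ and extended by zero. Its
Choi vector purifies an operator below $J$. It is therefore obtained from the
direct sum of purifications of $2^tI_R\otimes\sigma_j$ and $Y$ by a
contraction on the purifying system. This splits $U_j=V_j+V'_j$ with
\begin{equation}
 \norm{V'_j}^2\le\delta,
 \qquad
 \Tr_E[V_j\phi V_j^\dagger]\le2^t\,\phi_R\otimes\sigma_j
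 \quad\text{for all states }\phi_{RA}.
 \label{eq:split}
\end{equation}
Now $U_j\to U$ strongly. Along a subsequence, $V_j\to V$ and
$\sigma_j\to\sigma$ in the weak operator topology, with $\Tr\sigma\le1$. Norms
are weakly lower semicontinuous, so $\norm{U-V}^2\le\delta$. Evaluating the
second inequality in Eq.~\eqref{eq:split} on a vector shows, for the same
reason, that it holds for $V$ and $\sigma$. We may enlarge $\sigma$ to a
state.

In the Heisenberg picture this says $V^\dagger TV\le2^tT_\sigma\otimes I_A$
for $T\ge0$, where $T_\sigma=\Tr_B[\sigma T]$. The operator $Z=UV^\dagger$
then satisfies $ZTZ^\dagger\le2^tT_\sigma\otimes I_{BE}$. This is
Eq.~\eqref{eq:signalling} for the channel that prepares $\sigma$, and
$\norm{UU^\dagger-Z}^2\le\delta$.
\end{proof}

\begin{fact}[Entanglement-assisted coding]
\label{fact:cheng}
For a finite-dimensional channel, an input $\phi_{RA}$ with output
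$\omega_{RB}$, and an integer $M$, there is an entanglement-assisted code with
$M$ messages whose average success probability is at least
$\Tr[(\omega_{RB}-(M-1)\,\omega_R\otimes\omega_B)_+]$. This is the one-shot
bound of Ref.~\cite{cheng23}.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:classes}(i) and~(ii)]
Every state satisfies $\rho_{RD}\le(\dim D)^2\rho_R\otimes\pi_D$ when $D$ is
finite dimensional. Applied to the input or the output, this gives
$\iota_\cN(t)=0$ in the range of part~(i).

For part~(ii), put $M=\lceil2^{nr}\rceil$ and $t_n=\log(2nM)$. Take an output
$\omega_{RB}$ of some $\cN_j$. The test
$\{\omega_{RB}>2^{t_n}\omega_R\otimes\omega_B\}$ accepts $\omega_{RB}$ with
some probability $p$, and it accepts $\omega_R\otimes\omega_B$ with
probability at most $2^{-t_n}p$. On $n$ copies, accept if at least one copy
passes. The two probabilities become $p'=1-(1-p)^n$ and at most
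$n2^{-t_n}p\le p'/(2M)$. Fact~\ref{fact:cheng} gives $s_n\ge p'/2$. Since $p$
is at least $\Tr[(\omega_{RB}-2^{t_n}\omega_R\otimes\omega_B)_+]$,
Lemma~\ref{lem:information} yields
\begin{equation}
 1-\bigl(1-\tau_\cN(t_n)\bigr)^n\le2s_n.
\end{equation}
If $s_n\to0$, this gives $n\tau_\cN(t_n)=O(s_n)$. Both claims follow, because
$\tau_\cN$ is nonincreasing and $t_{n+1}=O(n)$.
\end{proof}

\subsection{Gaussian interactions}

Suppose that $Z=\int X_\xi\otimes Y_\xi\,\mathrm d\mu(\xi)$ is a weak integral
of contractions $X_\xi$ on $B$ and $Y_\xi$ on $E$, and that $\mu$ has total
mass at most $\Gamma$. The Cauchy--Schwarz inequality gives
\begin{equation}
 ZTZ^\dagger\le\Gamma\int X_\xi TX_\xi^\dagger\,\mathrm d\mu(\xi)
 \qquad(T\ge0).
 \label{eq:projective}
\end{equation}
A trace-nonincreasing completely positive map can be completed to a channel,
so $Z$ signals at most $2\log\Gamma$ bits. In particular,
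Eq.~\eqref{eq:signalling} is implied by a bound on the projective norm used in
Ref.~\cite{bt}.

\begin{proof}[Proof of Theorem~\ref{thm:classes}(iii)]
Consider first one mode, with displacement operators $D(z)$, and a matrix unit
$Y=\ket j\!\bra k$ with photon numbers $j,k\le N$. Then
$Y=\int y(z)D(z)\,\mathrm d^2z/\pi$ with $y(z)=\Tr[YD(z)^\dagger]$. The map
$Y\mapsto y$ is an isometry from the Hilbert--Schmidt operators to
$L^2(\mathrm d^2z/\pi)$. It sends $[a^\dagger,[a,Y]]$, whose norm is at most
$4(N+1)$, to $|z|^2y$. The function $(1+|z|^2)^{-1}$ has norm one, so
\begin{equation}
 \int|y(z)|\,\frac{\mathrm d^2z}\pi\le\norm{(1+|z|^2)y}_2\le5(N+1).
 \label{eq:weyl}
\end{equation}

Now let the environment have $m$ modes, and let $\ket\chi$ purify its state on
a system that we count as part of $E$. With $G$ the Gaussian unitary,
$UU^\dagger=G(I_A\otimes\ket\chi\!\bra\chi)G^\dagger$. Define $Z$ by replacing
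$\ket\chi$ with $\{\hat N\le N\}\ket\chi$. Then
$\norm{UU^\dagger-Z}^2\le4\Tr[\chi\{\hat N>N\}]$.

The truncated projector is a sum of at most $(N+1)^{2m}$ Fock matrix units,
each tensored with a contraction on the purifying system. Expand these matrix
units using Eq.~\eqref{eq:weyl}. Conjugation by $G$ maps a displacement to a
product of displacements on $B$ and $E$, up to a phase. Thus
Eq.~\eqref{eq:projective} applies with $\Gamma=[5(N+1)^3]^m$, and
\begin{equation}
 \tau_\cN\bigl(2m\log[5(N+1)^3]\bigr)\le4\Tr[\chi\{\hat N>N\}].
\end{equation}
The right side is $o(1/\log N)$ under the first moment condition and
$O(N^{-\mu})$ under the second. Monotonicity of $\tau_\cN$ completes the
proof.
\end{proof}

\section{Channels without a strong converse}
\label{sec:examples}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Let $A$ have an orthonormal basis $\ket{k,x}$ with $k\ge1$ and
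$x\in\{0,1\}^k$, and put $p_k=\min\{1/(2k),f(4k+10)\}$. We construct channels
with $\K(\cN)\le2$ and two further properties:
\begin{enumerate}
\item[(1)] $\tau_\cN(4m+10)\le p_{m+1}$ for all integers $m\ge0$;
\item[(2)] for all $n$ and $k$, some code of size $2^k$ for $\cN^{\otimes n}$
has $F\ge1-(1-p_k)^n$.
\end{enumerate}
Property~(1) gives $\tau_\cN(t)\le f(4m+14)\le f(t)$ for $4m+10\le t<4m+14$.
Since $f$ is nonincreasing, the hypothesis of~(a) gives $\limsup_kkp_k>0$, and
that of~(b) gives $\limsup_k\frac1k\log p_k=0$. Property~(2) with
$n=\lfloor k/r\rfloor$ then proves both statements.

\emph{Classical capacity.} The channel measures $(k,x)$. It outputs the result
with probability $p_k$ and a fixed symbol $\perp$ otherwise. Repeating the
message in every use gives property~(2). Let $\sigma(\perp)=1/2$ and
$\sigma(k,x)=2^{-2k-1}$. Each input letter produces a distribution with
relative entropy at most $1+2kp_k\le2$ from $\sigma$, so $C(\cN)\le2$. In any
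output $\omega_{RB}$, the part with symbol $\perp$ or with $k\le m$ is at most
$2^{2m+1}\omega_R\otimes\sigma$. The rest has trace at most $p_{m+1}$, and
Lemma~\ref{lem:information} gives property~(1).

\emph{Quantum and private capacities.} Define
\begin{equation}
 U\ket{k,x}=\sqrt{p_k}\,\ket{1,k,x}_B\ket{1,k}_E
       +\sqrt{1-p_k}\,\ket{0,k,x}_B\ket{0,k,x}_E.
\end{equation}
A block of $k$ qubits arrives intact with probability $p_k$ and is otherwise
dephased, and a flag says which. The restriction to $k\le m$ is a
finite-dimensional degradable channel with coherent information at most
$\max_kkp_k\le1/2$. For such channels $P=Q=Q^{(1)}$~\cite{devetakshor,smith}.
Letting $m\to\infty$ with Fact~\ref{fact:afw} gives
$Q(\cN),P(\cN)\le1/2$.

For property~(2), encode $\ket x$ as the uniform superposition of
$\ket{k,x_1}\cdots\ket{k,x_n}$ over $x_1\oplus\dots\oplus x_n=x$. If one block
arrives intact, the receiver measures all the others and adds the outcomes to
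that block. These outcomes are uniform and independent of $x$, so the encoded
state is recovered exactly. Sending basis states through this code gives a
private code whose figure of merit is at least as large, by Uhlmann's theorem.

For property~(1), let $V$ be the isometry obtained from $U$ by setting $p_k=0$
for $k>m$. Then $\norm{UU^\dagger-VV^\dagger}^2=p_{m+1}$. The part of
$VV^\dagger$ with $k\le m$ is supported on at most $2^{m+2}$ dimensions of
$B$. It is a sum of at most $2^{2m+4}$ matrix units on $B$, each tensored with
a contraction on $E$, and each such term signals zero bits. The part with
$k>m$ has the form $\sum_y\ket y\!\bra y_B\otimes\ket y\!\bra y_E$. It also
signals zero bits, with $\cS$ the dephasing channel. By the Cauchy--Schwarz
inequality, a sum of at most $2^{2m+5}$ such operators signals at most $4m+10$
bits.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:jump}}

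The example combines superactivation with an erasure that affects a whole
block. Similar ingredients appear in Ref.~\cite{cubitt}.

\begin{fact}[Superactivation]
\label{fact:smithyard}
There are a finite-dimensional channel $\mathcal H$ whose Choi operator has
positive partial transpose and a $50\%$ erasure channel $\mathcal A$ of finite
input dimension $d$ such that $q:=Q(\mathcal A\otimes\mathcal H)>0$. This is
due to Smith and Yard~\cite{smithyard}.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Let $\mathcal G$ measure a label $k\ge1$, apply $\mathcal H^{\otimes k}$ to
the $k$th summand of its input space, and then erase its entire output with
probability $1/2$. Put $\cN=\mathcal A\otimes\mathcal G$. Every output of
$\cN^{\otimes n}$ has a symmetric extension on the receiver's side. Weak
monotonicity gives $H(R|B^n)\ge0$, so $Q(\cN)=0$.

With $n$ uses, the sender can take $k=n$ in the first copy of $\mathcal G$.
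With probability $1/2$ the parties then have
$(\mathcal A\otimes\mathcal H)^{\otimes n}$. Hence
$\liminf_nF^\star_Q(n,r)\ge1/2$ for $r<q$, and Eq.~\eqref{eq:exponent} gives
$Q_\alpha(\cN)\ge q$ for all $\alpha>1$.

For the upper bound we use partial transposition~\cite{holevowerner}.
Transposition followed by $\mathcal G$ is a channel. Transposing $R$ and the
inputs of $\mathcal G^{\otimes n}$ in a state gives an operator of trace norm
at most $d^n$, since the remaining system has dimension $d^n$. The decoded
state, transposed on $R$, therefore has trace norm at most $d^n$. The partial
transpose of $\Phi$ has norm $1/M$, so $F\le d^n/M$ and $E_Q(r)\ge r-\log d$.

Suppose that $Q_\beta(\cN)>x>\log d$ for some $\beta>1$. Monotonicity in the
order and Eq.~\eqref{eq:exponent} give
$E_Q(r)\le\max\{\frac{\beta-1}\beta r,\,r-x\}$, which contradicts the previous
bound for large $r$. Thus we may take $q'=\log d$.
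\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The signalling tail governs the strong converse for quantum channels in the
way that the tail of a summand governs the law of large numbers. Decay of
order $o(1/t)$ gives the strong converse for unassisted quantum, private and
classical communication, exponential decay gives its exponential form, and
neither rate can be relaxed.

Proposition~\ref{prop:block} uses only that the Stinespring projection is a
product of commuting projections with a common bound on their tails. It
therefore also covers products of different channels with such a bound. It
covers as well the correlated noise produced by a constant-depth circuit of
bounded-size gates on qudits, with $n$ environment qudits prepared in a pure
product state. In these cases it bounds the code size by the information of
the whole block; we have not examined when that information is achievable.

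Our conditions are optimal among decay conditions on the tail, and we do not
claim that they are necessary for an individual channel. We do not know
whether finiteness of $C_\alpha$ for one $\alpha>1$ implies the strong
converse for the classical capacity. For the quantum capacity,
Proposition~\ref{prop:jump} shows that the analogous statement is false. Input
constraints and feedback are not treated here.

\appendix

\section{Truncations and strong-converse exponents}
\label{app:exponents}

\subsection{Finite-dimensional truncations}

Fix orthonormal bases of $A$ and $B$. Let $A_j$ and $B_j$ be the spans of the
first $j$ basis vectors, or the whole space if it has fewer. Let
$\mathcal T_j$ be the channel that measures whether its input lies in $B_j$,
keeps it if so, and otherwise outputs the first basis vector. Define $\cN_j$
as the restriction of $\mathcal T_j\circ\cN$ to $A_j$. Each $\cN_j$ arises
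from $\cN_{j+1}$ by restriction and postprocessing, so $\K_\alpha(\cN_j)$ is
nondecreasing in $j$. A code for $\cN_j$ gives a code for $\cN$ whose figure
of merit is at least as large.

The channels $\mathcal T_j$ have dilations that converge strongly to the map
$v\mapsto v\otimes\ket0$. Every purified output of $\cN^{\otimes n}$ is
therefore a norm limit of purified outputs of $\cN_j^{\otimes n}$, up to this
fixed ancilla. Fact~\ref{fact:afw} gives $\K(\cN)\le\sup_j\K(\cN_j)$.
Consequently all rates below $\K(\cN)$ are achievable. For $\K\in\{Q,C\}$ we
also obtain $\K_\alpha(\cN)\ge\K(\cN)$ and
\begin{equation}
 F^\star_\K(n,r;\cN)=\sup_jF^\star_\K(n,r;\cN_j).
 \label{eq:truncated-fidelity}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:renyi}}

\begin{fact}[Finite-dimensional exponents]
\label{fact:ct}
For a finite-dimensional channel $\cM$, $\K\in\{Q,C\}$ and $r\ge0$, one has
$E_\K(r;\cM)=\sup_{\alpha>1}\frac{\alpha-1}\alpha[r-\K_\alpha(\cM)]$. This is
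part of Ref.~\cite[Theorem~5]{ct}.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
Products of codes show that $F^\star_\K(n,r)$ is supermultiplicative in $n$.
The limit in Eq.~\eqref{eq:exponent} therefore exists and equals the infimum
over $n$. By Eq.~\eqref{eq:truncated-fidelity} and Fact~\ref{fact:ct},
\begin{equation}
 E_\K(r)=\inf_j\sup_{0\le s<1}g_j(s),
 \qquad
 g_j(s):=s\bigl[r-\K_{1/(1-s)}(\cN_j)\bigr],\quad g_j(0):=0.
\end{equation}
We exchange the infimum and the supremum by the grid argument of
Ref.~\cite{ct}. The R\'enyi capacities are nonnegative and nondecreasing in
the order, so $g_j(s')\le g_j(s)+r(s'-s)$ for $s<s'$. A finite grid of mesh
$\delta$ that contains zero thus approximates every supremum to within
$r\delta$. On such a grid the infimum over $j$ commutes with the maximum,
because $g_j$ is nonincreasing in $j$. Letting $\delta\to0$ proves
Eq.~\eqref{eq:exponent}.

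Now assume the hypotheses of Theorem~\ref{thm:main}(b), and write
$\K=\K(\cN)$. That theorem gives $E_\K(\K+\Delta)\ge c\min\{\Delta,\Delta^2\}$
for every $\Delta>0$. For $0<\Delta\le1$, Eq.~\eqref{eq:exponent} then
provides $s\in(0,1)$ with
\begin{equation}
 s\bigl[\K+\Delta-\K_{1/(1-s)}(\cN)\bigr]>c\Delta^2/2.
\end{equation}
Since $\K_{1/(1-s)}(\cN)\ge\K$, this forces $s>c\Delta/2$ and
$\K_{1/(1-s)}(\cN)<\K+\Delta$. By monotonicity in the order,
$\K_\alpha(\cN)<\K+\Delta$ when $(\alpha-1)/\alpha=c\Delta/2$. This is
Eq.~\eqref{eq:continuity}.
\end{proof}

\end{document}
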